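# When Can Data Show That a Cross-World Policy Beats Every Deployable Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-world policy assigns treatment using the values that covariates would have taken had the policy never been started. Its effect may be identified, but in general it cannot be run. We determine when data can prove that such a policy outperforms every policy that can be run. For an arbitrary hidden variable DAG, single-world experiments can supply such a proof if and only if the graph contains a structure that we call a *leak*, which is detectable in polynomial time. Without a leak, every model is experimentally indistinguishable from one in which each cross-world policy is reproduced exactly by a randomized single-world regime. Every identified cross-world effect can then be attained in practice. For graphs with one hidden variable per district, we give a second complete criterion, which covers trials on the treatments alone and observational studies with unconfounded treatments.

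## 1 Introduction

A dynamic treatment regime chooses each treatment from the history recorded so far (Robins, 1986). That history may include the treatment a unit was about to receive, at the current step or at earlier ones (Richardson & Robins, 2013; Young et al., 2014; Díaz et al., 2026). We call all such regimes *deployable*, because their inputs exist in the world in which they are run.

Weber et al. (2020), extending Sani et al. (2020), introduced *cross-world policies*. These may also read the natural world, in which no intervention ever took place. Their work, like the general theory of counterfactual identification (Shpitser & Pearl, 2007; Correa et al., 2021), asks when an effect can be computed from data. But once a policy has changed one treatment, the later natural values are no longer available. Suppose the computation shows that a cross-world policy does well. Can a deployable policy do as well, or can data establish that none does? This is an operational form of the long debate over whether cross-world quantities matter for decisions (Dawid, 2000).

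Several neighboring questions have been studied. Young et al. (2014) showed that the identifying formula for a regime based on the natural value of treatment is also that of an ordinary randomized regime. Under hidden confounding, reading this value can strictly help (Bareinboim et al., 2015; Stensrud et al., 2024). These results compare two deployable classes. Raghavan & Bareinboim (2025) characterize the counterfactual distributions that can be physically sampled, and Shahn (2026) gives bounds for oracle treatment strategies. Value of information criteria (van Merwijk et al., 2022) say when an observation helps in *some* model. We need it to help in *every* model that fits the data, although no experiment reveals both worlds.

In this paper we give a complete graphical criterion for this, valid for all hidden variable DAGs, when the data comprise all single-world experiments (Theorem 1). We give another for trials on the treatments alone, when each district has one hidden variable (Theorem 2). Neither result presupposes that the policy's effect is identified.

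### 1.1 Instances of the Problem

Let $B$ be the decision to run an invasive test, $X$ its result, and $A$ a therapy. Let $Z$ be a condition that becomes evident only after $A$ is chosen. A hidden $U$ affects $X$ and $Z$. The utility is 1 if the test is skipped and $A=Z$, and 0 otherwise.

- **A provable advantage.** Suppose that $Z=U$ is uniform on $k$ values, that $X=U$ if the test is run, and that $X$ is constant otherwise. Most patients are naturally tested. Consider the policy *skip the test, but treat according to its natural result*. If the graph excludes any effect of $B$ on $Z$, the data show that this policy has value near 1. Deployable policies have value at most $1/k$.
- **An advantage that can never be proved.** Add the edge $B\to Z$. The model above is still possible. But giving each value of $B$ its own independent copy of $U$ changes no experiment, and makes the result of a skipped test useless.
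- **A proof restored by another measurement.** Keep $B\to Z$. Add an early measurement $W$ that equals $U$ when a rare independent cause $Q$ of $W$ is present, and is constant otherwise. The data show that $Z=W$ whenever $Q$ is present, under both values of $B$. This forces $Z$ to be the same in both worlds, and the advantage is provable again.

## 2 Preliminaries

The observed variables $\boldsymbol V=(V_1,\dots,V_n)$ have finite state spaces and are listed in temporal order, which is topological for the graph $\mathcal G$. The treatments form a subset $\boldsymbol A\subseteq\boldsymbol V$. The variables *up to* $V_a$ are $V_1,\dots,V_a$, and the others are *after* $V_a$. A *model* is a nonparametric structural equation model with independent errors (Pearl, 2009).

### 2.1 Hidden Variable DAGs and Districts

We use the canonical form of Evans (2016). Hidden variables are independent roots with unrestricted state spaces, and error terms count as hidden variables. If all children of one hidden variable are children of another, the two are merged. Thus each observed variable has a hidden parent, and no set $\mathrm{Ch}(U)$ of children of a hidden variable contains another. Any hidden variable DAG can be put in this form without changing the possible counterfactual laws. An ADMG corresponds to one hidden variable per maximal bidirected clique.

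The set $\mathrm{Pa}(V)$ contains both the observed and the hidden parents of $V$. *Districts* are the connected components of the relation of sharing a hidden parent.

An observed parent of $V$ is *external* if it is a treatment or lies outside the district of $V$. Otherwise it is *internal*. Write $\mathrm{Ex}(V)$ for the external parents of $V$. Write $\mathrm{Ex}^*(V)$ for the external parents of $V$ and of its ancestors along internal edges.

### 2.2 Responses

For an assignment $x$ to $\boldsymbol V$, the *response* $R_V(x)$ is the value of $V$ when its observed parents are set according to $x$. Let $R(x)$ be the vector of all responses. The natural world is the unique $N$ with $R(N)=N$.

We also use the variant $\bar R(x)$. Here only external parents are set according to $x$, and internal parents pass on their own responses. So $\bar R_V(x)$ depends on $x$ only through $\mathrm{Ex}^*(V)$.

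## 3 Certifying the Advantage of a Cross-World Policy

We first formalize the question, then define the graphical structures, and then state the criteria. All proofs are in the Appendix.

### 3.1 Emulation and Certification: Formal Definitions

A policy is run as follows. At step $i$, the response $r_i=R_{V_i}(x)$ is generated from the earlier values $x_{<i}$. If $V_i$ is not a treatment, then $x_i=r_i$. If it is, the policy draws $x_i$ from a kernel
$$f_i(x_i\mid N_{\le i},\,r_{\le i},\,x_{<i}).$$
This defines a *cross-world policy*, and includes the class of Weber et al. (2020). The policy is *deployable* if no kernel depends on $N$.

A *trajectory* is a pair $(r,x)$ with $x_i=r_i$ outside $\boldsymbol A$. A *utility* is a real function of the trajectory, and the *value* of a policy is its expected utility. A cross-world policy is *emulated* in a model if some deployable policy induces the same law of the trajectory.

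We consider three kinds of data, each of which determines the next.

- *Single-world data* are the laws of $R(x)$ for all $x$. They describe every experiment that sets any variables and records their responses.
- *Trial data* are the law of the trajectory when treatments are assigned uniformly at random.
- *Observational data* are the law of $N$.

Under a deployable policy $g$, a trajectory has probability
$$\Pr(R(x)=r)\prod_{V_i\in\boldsymbol A}g_i(x_i\mid r_{\le i},x_{<i}).\tag{1}$$
So trial data determine the behavior of every deployable policy.

**Definition 1.** A kind of data *can certify an advantage* on $\mathcal G$ if there are finite state spaces, a model $M$, a utility and a cross-world policy $f$ with the following property. In every model on $\mathcal G$ with the same data as $M$, the value of $f$ exceeds that of every deployable policy.

The following lemma produces emulations.

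**Lemma 1.** *Consider a treatment $V_a$, a trajectory $(r,x)$ and an assignment $y$ with*
$$\Pr\big(R_{\le a}(x)=r_{\le a},\ R_{\le a}(y)=y_{\le a}\big)>0.\tag{2}$$
*Suppose that for every such choice there are a set $T$ of variables up to $V_a$, and a division of the hidden randomness into independent parts $\Xi,\Xi'$, such that:*

1. *$R_T(x)$ is a function of $\Xi'$;*
2. *$R(x)$ is a function of $R_T(x)$ and $\Xi$;*
3. *for each $X$ up to $V_a$, either $R_X(y)=R_X(x)$ identically, or $R_X(y)$ is a function of $\Xi'$.*

*Then every cross-world policy is emulated. The same holds with $\bar R$ in place of $R$.*

It is easy to say when an advantage can exist, whether or not it can be proved.

**Proposition 1.** *Every cross-world policy is emulated in every model on $\mathcal G$, unless for some treatment $A$ one district contains both a variable after $A$ and a variable up to $A$ that is a proper descendant of a treatment. In that case, for some model and utility, a cross-world policy beats every deployable policy.*

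The next lemma shows that certificates survive small changes in the data.

**Lemma 2.** *Fix the state spaces, a utility and a policy $f$. Let $\mu$ denote the joint law of all the vectors $R(x)$, and let $d$ be a continuous function of $\mu$.*

1. *Every $\mu$ arises from hidden variables with finitely many values, each of positive probability.*
2. *Suppose that in every model with $d=d_0$, the value of $f$ is at least $\alpha$ and all deployable values are at most $\beta$. For each $\varepsilon>0$, the bounds $\alpha-\varepsilon$ and $\beta+\varepsilon$ hold in all models with $d$ close enough to $d_0$.*
3. *Every $\mu$ is a limit of laws of models in which each $R(x)$ has full support.*

### 3.2 Leaks

Fix a treatment $A$. The *live set* $L_A$ is built as follows.

1. Start with all variables after $A$.
2. Add $V$ if it shares a hidden parent with some live $Z$ and $\mathrm{Pa}(V)\not\subseteq\mathrm{Pa}(Z)$.
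3. Repeat step 2 until nothing changes.

The *core* of a hidden variable $U$ is
$$C_A(U)=\bigcap_{Z\in \mathrm{Ch}(U)\cap L_A}\mathrm{Pa}(Z),$$
where an empty intersection contains all variables. Informally, the part of $U$ that still matters at $A$ could be redrawn whenever a core variable changes, and no experiment would notice.

**Definition 2.** A *leak* consists of a treatment $A$, a hidden variable $U$, a child $X$ of $U$ up to $A$, and a directed path
$$P_1\to\dots\to P_\ell\to X,\qquad \ell\ge1,$$
such that $P_1$ is a treatment and no $P_i$ lies in $C_A(U)$.

For trial data we use a variant. Suppose that each district has one hidden variable. Let $\bar L_A$ be the least set that contains the variables after $A$ and is closed under two rules.

- Add $V$ if some $Z\in\bar L_A$ in its district has $\mathrm{Ex}(V)\not\subseteq\mathrm{Ex}(Z)$.
- Add $V$ if it has an internal parent in $\bar L_A$.

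Let $\bar C_A(U)$ be the intersection of the sets $\mathrm{Ex}(Z)$ over $Z\in\mathrm{Ch}(U)\cap\bar L_A$. A *trial leak* is defined as a leak is, with $\bar C_A$ in place of $C_A$.

Both structures can be detected in polynomial time, using one closure computation per treatment and one reachability search per pair $(A,U)$.

In the first instance of Section 1.1, the edge $B\to X$ is a leak. In the second, $B$ belongs to the core. In the third, the parent $Q$ makes $W$ live, which removes $B$ from the core.

### 3.3 Complete Certification Criteria

**Theorem 1.** *For any hidden variable DAG $\mathcal G$, single-world data can certify an advantage if and only if $\mathcal G$ has a leak. More precisely:*

*(a) If there is no leak, every model on $\mathcal G$ has the same single-world data as a model on $\mathcal G$ in which every cross-world policy is emulated.*

*(b) If there is a leak, an advantage is certified for a deterministic policy that reads only natural values. This holds throughout a neighborhood of some strictly positive single-world data.*

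**Theorem 2.** *Suppose each district of $\mathcal G$ has one hidden variable. Trial data can certify an advantage if and only if $\mathcal G$ has a trial leak. More precisely:*

*(a) If there is no trial leak, every model on $\mathcal G$ has the same trial data as a model on $\mathcal G$ in which every cross-world policy is emulated.*

*(b) If there is one, then for each $\varepsilon>0$ there are a model with strictly positive trial data, a $\{0,1\}$-valued utility, and a deterministic policy $f$ reading one natural value, with the following property. In every model with these data, $f$ has value at least $1-\varepsilon$ and every deployable policy has value at most $1/2+\varepsilon$.*

Parts (a) allow a policy to read every variable in both worlds. The policies in parts (b) obey the restriction of Weber et al. (2020) that each variable is read in at most one world. So the criteria are the same under either convention.

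**Corollary 1.** *Suppose $\mathcal G$ has no leak, and let $\mathcal M$ be the nonempty set of models with given single-world data.*

1. *If an outcome has the same law under a cross-world policy $f$ in all models of $\mathcal M$, then one deployable policy gives it that law in all of them. In particular, this holds whenever the effect of $f$ is identified from observational data.*
2. *For every utility,*
$$\max_{f\text{ cross-world}}\ \min_{M\in\mathcal M}\ \mathrm{value}_M(f)=\max_{g\text{ deployable}}\mathrm{value}(g).$$

*The same holds for trial data under the hypotheses of Theorem 2(a).*

**Corollary 2.** *If no variable has a child in its own district, observational data can certify an advantage if and only if there is a leak. If each district has one hidden variable and no treatment has a child in its own district, they can do so if and only if there is a trial leak.*

Two longitudinal models show the contrast. In both, the treatments are unconfounded and one hidden variable affects all covariates and the outcome.

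In the usual nonparametric model, each variable is a parent of all later ones. There is then no leak. With two or more treatments separated by covariates, Proposition 1 shows that cross-world information can be valuable. Yet no experiment can ever establish this.

In a Markov decision process with a hidden unit type, the observed parents of each state are only the previous state and treatment. With two or more treatments there is a trial leak, so observational data alone can establish an advantage.

## 4 Conclusion

We have characterized the graphs on which experiments can prove that a cross-world policy beats everything that can be run. On all other graphs, an identified cross-world effect is also the effect of a deployable regime, and reading the natural world adds nothing to the value that can be guaranteed.

The positive results choose the state spaces and the utility, so they do not settle the question for a prescribed outcome. In Theorem 1(b), unlike Theorem 2(b), the advantage may be small relative to the range of the utility. For trial or observational data on graphs outside the classes treated above, a leak remains necessary, but we do not have a complete criterion.

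## Appendix: Proofs

The proofs borrow several devices. Resampling hidden variables given observed ones is related to the gluing of Vorob'ev (1962) and the graph reductions of Evans (2016). Perfect agreement between variables is used to locate a hidden source by Fritz (2012) and Ansanelli et al. (2024). The counting step in Theorem 2(b) resembles the identification of the effect of a binary treatment on the treated (Pearl, 2009). The first part of Lemma 2 is due to Rosset et al. (2018).

We repeatedly use the following observation.

**Tracing.** Suppose (2) holds, and $x$ and $y$ differ at a parent of a variable $X$ up to $V_a$. Then there is a directed path $P_1\to\dots\to P_\ell\to X$ from a treatment, with $x$ and $y$ differing at every $P_i$. Indeed, if they differ at a non-treatment $V$ up to $V_a$, then $R_V(x)=x_V\ne y_V=R_V(y)$ with positive probability. So they also differ at a parent of $V$.

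### Proof of Lemma 1

By conditions 1 and 2, the event $\{R_{\le a}(x)=r_{\le a}\}$ is the intersection of an event of $\Xi'$ with an event of $\Xi$. The two parts therefore remain independent given this event. On it, $R(x)$ is a function of $\Xi$, and condition 3 makes $R_{\le a}(y)$ a function of $\Xi'$. Hence
$$\{R_{\le a}(y)=y_{\le a}\}\text{ is independent of }R(x)\text{ given }R_{\le a}(x)=r_{\le a}.\tag{3}$$
If (2) fails, (3) is trivial.

Given $f$, let $g_i$ be the conditional law of $x_i$ given $(r_{\le i},x_{<i})$ under $f$. The policy $g$ is deployable. By the chain rule and (1), it suffices to show that under $f$, the conditional probability of $r_i$ given the earlier trajectory is
$$\Pr(R_{\le i}(x)=r_{\le i})\,/\,\Pr(R_{<i}(x)=r_{<i}).$$

This is clear if no treatment precedes $V_i$. Otherwise let $V_a$ be the last one that does. For $l\in\{i-1,i\}$, the probability of $(r_{\le l},x_{<i})$ under $f$ is
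$$\sum_{y_{\le a}}\Pr\big(R_{\le l}(x)=r_{\le l},\ R_{\le a}(y)=y_{\le a}\big)\prod_{V_j\in\boldsymbol A,\ j\le a}f_j(x_j\mid y_{\le j},r_{\le j},x_{<j}).$$
By (3), this is $\Pr(R_{\le l}(x)=r_{\le l})$ times a factor that does not depend on $l$. Dividing gives the claim.

For a trajectory, the events $\{R_{\le l}(x)=r_{\le l}\}$ and $\{\bar R_{\le l}(x)=r_{\le l}\}$ coincide. Since $(y,y)$ is also a trajectory, the argument applies to $\bar R$. □

### Proof of Lemma 2

The law $\mu$ lies in a simplex of fixed finite dimension. It is a mixture over the values of any one hidden variable. By Carathéodory's theorem, that variable can be given boundedly many values without changing $\mu$. Treating the hidden variables in turn proves part 1.

It follows that the possible laws $\mu$ form a finite union of continuous images of products of simplices, which is compact. The value of $f$ is continuous in $\mu$. So is the best deployable value, as a maximum over finitely many deterministic policies. If part 2 failed, a convergent sequence of counterexamples would give a model with $d=d_0$ that violates the hypothesis.

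For part 3, let each variable independently, with small probability, ignore its equation and take a uniform value. □

### Proof of Theorem 1(a)

Let $A_1,\dots,A_m$ be the treatments in order. Put $T_j=\boldsymbol V\setminus L_{A_j}$, $T_0=\emptyset$ and $T_{m+1}=\boldsymbol V$. These sets increase with $j$, and for $1\le j\le m$ the set $T_j$ contains only variables up to $A_j$.

Let $C_j(U)$ be the set of common parents of the children of $U$ outside $T_j$. These sets also increase with $j$, and $C_j=C_{A_j}$ for $1\le j\le m$. By the definition of the live set,
$$\text{if }W\in T_j\text{ and }V\notin T_j\text{ share a hidden parent, then }\mathrm{Pa}(W)\subseteq\mathrm{Pa}(V).\tag{4}$$
Say that $V$ has *level* $j$ if $V\in T_{j+1}\setminus T_j$.

**Blocks.** Join two hidden variables if they have a common child in $T_j$, and call the connected components *$j$-blocks*. Let $T_j(K)$ be the set of children of a $j$-block $K$ in $T_j$.

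By (4), if $V\notin T_j$ is a child of one member of $K$, then it is a child of every member. Moreover, $\mathrm{Pa}(W)\subseteq\mathrm{Pa}(V)$ for all $W\in T_j(K)$. In particular, $C_j(U)$ is the same set $C_j(K)$ for all $U\in K$.

Fix a model $M$. Each variable of $T_j$ has all its hidden parents in one $j$-block. So the $j$-blocks are independent given $R_{T_j}(x)$. The conditional law of $K$ depends only on $R_{T_j(K)}(x)$ and on the values of $x$ at the parents of $T_j(K)$. On null events, define it arbitrarily as a function of these same arguments.

**The model $M^*$.** Take an independent uniform variable $\xi_{j,K,c}$ for each $0\le j\le m$, each $j$-block $K$, and each assignment $c$ to the observed members of $C_j(K)$. Store it in one hidden variable of $K$.

Define the responses $R^*$ by induction on the level. A variable $V$ of level $j$ does the following for each $j$-block $K$ of its hidden parents.

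1. It computes $R^*_{T_j(K)}(x)$.
2. It draws a copy of $K$ from the conditional law in $M$ given those responses. The draw applies a fixed quantile function to $\xi_{j,K,c}$, where $c$ is read from $x$.

It then applies its equation from $M$ to $x$ and these copies.

By the inclusions above and induction, $R^*_V$ uses only the parents of $V$. So $M^*$ is a model on $\mathcal G$. For fixed $x$, all variables of level $j$ use the same copies. Given $R^*_{T_j}(x)$, these copies have the conditional law that the hidden variables have in $M$. By induction on $j$, the vectors $R^*(x)$ and $R(x)$ have the same law.

**Emulation.** We verify Lemma 1 in $M^*$ at $A_j$, with $T=T_j$. Let $\Xi$ consist of the variables $\xi_{l,K,c}$ with $l\ge j$ and $c$ read from $x$. Let $\Xi'$ consist of all the others. Conditions 1 and 2 hold by construction.

Call $V$ *detached* if $V\in T_j$, or if $x$ and $y$ differ on $C_j(U)$ for every hidden parent $U$ of $V$. We claim that $R^*_V(y)$ is a function of $\Xi'$ whenever $V$ is detached.

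This is clear for $V\in T_j$. Suppose $V$ has level $l\ge j$. Since $C_l(U)\supseteq C_j(U)$, the uniform variables that $V$ uses at $y$ belong to $\Xi'$. Each response that it computes in step 1 belongs to a variable of lower level whose hidden parents are among those of $V$. That variable is also detached, and the claim follows by induction.

Now take $X$ up to $A_j$. If $x$ and $y$ agree on its parents, then $R^*_X(y)=R^*_X(x)$. Otherwise, tracing gives a path from a treatment to $X$ along which they differ. There is no leak, so this path meets $C_j(U)$ for every hidden parent $U$ of $X$. Thus $X$ is detached, and condition 3 holds. □

### Proof of Theorem 1(b)

Take a leak, and write $A=V_a$ and $C=C_A(U)$. Shorten the path so that $P_1$ is the only treatment among the $P_i$. Some live child of $U$ lacks the parent $P_\ell$, so $X$ is live. Hence $C\subseteq\mathrm{Pa}(X)$.

Let $Z_1$ be a live child of $U$ with an inclusion-minimal parent set, and put $U_1=U$. Retracing the construction of the live set gives a sequence $Z_1,\dots,Z_k$ in which $Z_k$ is after $A$ and the others are up to $A$. For $j<k$, the variables $Z_j$ and $Z_{j+1}$ share a hidden parent $U_{j+1}$, and $\mathrm{Pa}(Z_j)\not\subseteq\mathrm{Pa}(Z_{j+1})$.

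**The model $M$.** Every hidden variable holds an *alarm* bit, and $U_j$ also holds a *secret* bit $s_j$. These bits are independent and nondegenerate, and with probability at least $3/4$ they are all 0. Put $s_{k+1}=0$. Each observed variable $V$ is a vector of the following bits.

- A *flag*. It is 1 for $P_1$, copies the flag of $P_{i-1}$ for $P_i$ with $i>1$, and is 0 for all other variables.
- A copy of the alarm of each hidden parent. Call $V$ *alert* if one of these copies is 1, or if an observed parent has flag 1.
- A *report* for each $j$ with $U_j\in\mathrm{Pa}(V)$. It equals $s_j$ if $V$ is alert, and 0 otherwise.
- If $V=Z_j$, the bit $\rho_j=s_j\oplus s_{j+1}$.
- If $V=A$, a *bet* bit whose response is 0.

Let $y$ and $r^\circ$ be the values of $N_{\le a}$ and $R_{\le a}(0)$ when all hidden bits are 0. So $y$ is zero except for the flags of the $P_i$, and $r^\circ$ is zero except for the flag of $P_1$. Put
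$$\gamma=\Pr(s_k=1\mid R_{\le a}(0)=r^\circ).$$
Then $\gamma>0$, because $r^\circ$ also occurs when all alarms are 0 and all secrets are 1.

**The utility and the policy.** The utility is $1-\rho_k/\gamma$ if $x_{<a}=0$, $r_{\le a}=r^\circ$, and the assigned bet is 1. Otherwise it is 0. In $M$ we have $\rho_k=s_k$ whatever is assigned, so every deployable policy has value 0. By (1), the same holds in every model with the same single-world data.

The policy $f$ assigns 0 to every treatment, except that it sets the bet to 1 when $N_{\le a}=y$.

Let $M'$ have the same single-world data as $M$. In $M'$, the event
$$F=\{N_{\le a}=y,\ R_{\le a}(0)=r^\circ\}$$
has probability at least $1/2$, and the utility under $f$ vanishes outside $F$. We show that $\rho_k=0$ on $F$ when $f$ is run.

**What the data force.** By Lemma 2, assume that the hidden variables of $M'$ have finitely many values, all of positive probability. A *configuration* $\omega=(x,h)$ consists of an assignment $x$ and hidden values $h$. Any relation among the responses at $x$ that holds almost surely in $M$ then holds at every configuration $(x,h)$ of $M'$.

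Configurations form a product space. So a function that depends only on the coordinates in $S$, and also only on those in $S'$, depends only on those in $S\cap S'$.

*Step 1. For $Q\in\mathrm{Pa}(V)$, any $\omega$ can be changed at $Q$ alone so that $V$ is alert. The new value can be chosen as a function of $\omega$ restricted to $\mathrm{Pa}(V)$.*

If $Q$ is observed, set its flag to 1. Suppose $Q$ is hidden. All its children display the same copy of its alarm, so this bit depends only on their common parents. Their only common hidden parent is $Q$, because the graph is in canonical form. For each $x$, the bit is 1 with positive probability. So some value of $Q$ makes it 1, and this value can be chosen from the observed common parents, which lie in $\mathrm{Pa}(V)$.

*Step 2. Let $\sigma_j=\rho_j\oplus\dots\oplus\rho_k$. Suppose that $\sigma_j$ depends only on $\mathrm{Pa}(Z_j)$, and that a child $V$ of $U_j$ has a parent $Q\notin\mathrm{Pa}(Z_j)$. Then $\sigma_j$ depends only on $\mathrm{Pa}(V)$.*

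Change $\omega$ to $\omega'$ at $Q$ as in Step 1. Then $\sigma_j(\omega)=\sigma_j(\omega')$. The $j$th report of an alert variable equals $\sigma_j$ in $M$, and hence in $M'$. So $\sigma_j(\omega)$ is the $j$th report of $V$ at $\omega'$. This depends only on the restriction of $\omega$ to $\mathrm{Pa}(V)$.

*Step 3. The bit $\sigma_1$ depends only on $C$.*

The bit $\sigma_k=\rho_k$ depends only on $\mathrm{Pa}(Z_k)$. If $\sigma_{j+1}$ depends only on $\mathrm{Pa}(Z_{j+1})$, then Step 2 with $V=Z_j$ shows that it depends only on $\mathrm{Pa}(Z_j)$. So does $\sigma_j=\rho_j\oplus\sigma_{j+1}$. By induction, $\sigma_1$ depends only on $\mathrm{Pa}(Z_1)$.

By minimality, each live child $V$ of $U$ either has the same parents as $Z_1$ or has a parent that $Z_1$ lacks. Using Step 2 in the second case, $\sigma_1$ depends only on $\mathrm{Pa}(V)$. Intersecting over $V$ proves the claim.

**Conclusion.** On $F$, the natural and policy configurations agree on $C$. Their hidden values are the same. The observed members of $C$ precede $X$ and are not among the $P_i$, so they are 0 in both worlds.

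In the natural world, $X$ is alert and reports 0, so $\sigma_1=0$. By Step 3, $\sigma_1=0$ in the policy world too. There $\rho_1=\dots=\rho_{k-1}=0$, and so $\rho_k=0$.

Thus $f$ has value at least $1/2$ in $M'$. Parts 2 and 3 of Lemma 2, with $d$ the single-world data, finish the proof. Finally, (a) excludes certification when there is no leak, which gives the equivalence. □

### Proof of Proposition 1

Suppose that no such district exists. For a treatment $A$, let $T$ be the union of the districts that lie entirely up to $A$. Let $\Xi'$ be their hidden variables and $\Xi$ the rest. Conditions 1 and 2 of Lemma 1 hold, and so does condition 3 for $X\in T$. Any other $X$ up to $A$ is not a proper descendant of a treatment. By tracing, $x$ and $y$ agree on its parents, so condition 3 holds for it too.

Conversely, let $X$ be the descendant in question. Take a path $P_1\to\dots\to P_\ell\to X$ in which $P_1$ is the only treatment among the $P_i$. Within the district, take a sequence $X=Z_0,Z_1,\dots,Z_k$ in which only $Z_k$ is after $A$, and $Z_{j-1}$ and $Z_j$ share a hidden parent $U_j$.

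Use the model $M$, utility and policy of the preceding proof. In $M$ itself, the event $F$ implies $s_1=\dots=s_k=0$. So $f$ has value at least $1/2$, while deployable policies have value 0. □

### Proof of Theorem 2(a)

Define $T_j$ and levels as in Theorem 1(a), using the sets $\bar L_{A_j}$. For a district $D$ with hidden variable $U$, let $\bar C_j(U)$ be the set of common external parents of $D\setminus T_j$. By the two closure rules, $T_j\cap D$ is closed under taking internal parents, and all its external parents lie in $\bar C_j(U)$.

Fix $M$. In $M^*$, the variable $U$ holds independent uniform variables $\xi_{j,U,c}$, indexed by $j$ and by assignments $c$ to $\bar C_j(U)$. A variable $V\in D$ of level $j$ proceeds as follows.

1. It computes $\bar R^*_{T_j\cap D}(x)$ from $U$ and its own external parents.
2. It draws a copy of the original $U$ from its conditional law in $M$ given that value of $\bar R_{T_j\cap D}(x)$. The draw uses $\xi_{j,U,c}$, with $c$ read from $x$.
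3. It applies its original equation to its observed parents and this copy.

This is a model on $\mathcal G$. The internal parents of $V$ have level at most $j$. So induction on $j$ shows that $\bar R^*(x)$ has the law of $\bar R(x)$, and the trial data agree.

Apply the $\bar R$ version of Lemma 1 at $A_j$, with $T$, $\Xi$ and $\Xi'$ chosen as in Theorem 1(a). Conditions 1 and 2 hold by construction. Let $X\in D$ be up to $A_j$. If $x$ and $y$ agree on $\mathrm{Ex}^*(X)$, then $\bar R^*_X(y)=\bar R^*_X(x)$.

Otherwise, tracing gives a path along which they differ, from a treatment to a member of $D$ up to $A_j$. There is no trial leak, so they differ on $\bar C_j(U)$, and hence on $\bar C_l(U)$ for all $l\ge j$. All of $\bar R^*_D(y)$ is then a function of $\Xi'$. So condition 3 holds. □

### Proof of Theorem 2(b)

Take a trial leak, and put $D=\mathrm{Ch}(U)$ and $C=\bar C_A(U)$. Call a variable a *control* if it is a treatment or lies outside $D$.

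Shorten the path so that $P_1$ is the only treatment among the $P_i$ and $P_2,\dots,P_\ell$ lie outside $D$. Then every $P_i$ is a control. Replace $X$ by the earliest child of $P_\ell$ in $D$. Since $P_\ell\notin C$, we have $X\in\bar L_A$. So $C\subseteq\mathrm{Ex}(X)$, and in particular $A\notin C$.

**Chains.** Among the members of $D$ after $A$, consider those whose set $\mathrm{Ex}$ is inclusion-minimal, and let $Z_0$ be the latest. A *chain* to a control $Q$ is a sequence
$$Z_0,\ Q_1,\ Z_1,\ \dots,\ Q_k,\ Z_k,\ Q_{k+1}=Q,\qquad k\ge0,$$
with the following properties.

- For $1\le i\le k$, the variable $Z_i\in D$ precedes $Z_0$, and $Q_i\in\mathrm{Ex}^*(Z_i)$.
- For $0\le i\le k$, we have $Q_{i+1}\notin\mathrm{Ex}(Z_i)$.

The chain is *tight* if $Q_j\notin\mathrm{Ex}^*(Z_i)$ whenever $j<i$. A shortest chain to $Q$ is tight.

Every control outside $C$ has a chain. To see this, let $L'$ consist of those $V\in D$ that are after $A$, or for which some member of $\mathrm{Ex}^*(V)$ has a chain. We claim that if $V\in L'$, then every control $Q\notin\mathrm{Ex}(V)$ has a chain.

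If $V$ is up to $A$, append $V,Q$ to a chain ending in $\mathrm{Ex}^*(V)$. If $V$ is after $A$, then $Q\notin\mathrm{Ex}(Z)$ for one of the minimal members $Z$ considered above. Either $\mathrm{Ex}(Z)=\mathrm{Ex}(Z_0)$, which gives a chain with $k=0$, or $Z$ precedes $Z_0$ and has an external parent that $Z_0$ lacks, which gives one with $k=1$.

By the claim, $L'$ is closed under the first rule defining $\bar L_A$. It is closed under the second by definition. So it contains $\bar L_A\cap D$, and the claim supplies a chain to each control outside $C$.

Fix a shortest chain to every control that has one. We also need a *final chain*. Among the members of $\mathrm{Ex}^*(X)$ that have a chain, which include $P_\ell$, choose $Q^*$ with the shortest one. The earlier controls of that chain lie outside $\mathrm{Ex}^*(X)$.

- If $Q^*\in\mathrm{Ex}(X)$, this is the final chain.
- Otherwise $Q^*\in\mathrm{Ex}(W)$ for a proper internal ancestor $W$ of $X$. By the choice of $X$, we have $P_\ell\notin\mathrm{Ex}(W)$. Append $W,P_\ell$ to obtain the final chain.

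In both cases the final chain is tight and ends at some $Q^\circ\in\mathrm{Ex}(X)$. None of its other controls lies in $\mathrm{Ex}(X)$.

**The model $M$.** The only randomness is a fair bit $s$ held by $U$. Variables have the following coordinates, whose responses are 0 unless specified.

- Flags are as in Theorem 1(b). The treatment $A$ has a *guess* bit, and $Q^\circ$ has a *mute* bit.
- $Z_0$ has a bit $b=s$.
- $X$ has a *report*, which equals $s$ when the flag of $P_\ell$ is 1 and the mute bit is 0.
- Each pair $(Q_i,Z_i)$ with $1\le i\le k$, in each chosen chain, has a *test* with its own coordinates.

For a test, the control $Q_i$ has a *command* with values 0, *half* and *full*. If $Q_i\in\mathrm{Ex}(Z_i)$, then half and full are the same symbol, and $Z_i$ has a bit equal to $s$ under that command.

Otherwise, take an internal directed path to $Z_i$ from a child of $Q_i$ in $D$. Its first vertex has a bit equal to $0$, $s$ or $1$ when the command is 0, half or full, respectively. The following vertices copy this bit, except that $Z_i$ outputs its product with $s$.

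The utility is 1 if all treatments before $A$ are assigned 0 and the assigned guess equals $b$. Otherwise it is 0. When those treatments are assigned 0, the history up to $A$ does not depend on $s$. So deployable policies have value at most $1/2$.

The policy $f$ assigns 0 everywhere, except that its guess is the natural report of $X$.

**What the data force.** Let $M'$ be any model in which each $\bar R(x)$ has the same law as in $M$. All equalities of events below hold almost surely.

For a setting $z$ of the controls, the vector $\bar R_D(z)$ takes two values in $M$. Call them *row 0* and *row 1*, according to $s$. In $M'$ it takes the same two values. Let $E(z)$ be the event, of probability $1/2$, that it takes row 1.

Say that $V$ *holds* $z$ if $V$ differs between the two rows and its internal parents do not. Then the response of $V$ at one fixed assignment of its parents determines which row occurs. This gives the following rule.

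> If $V$ holds $z$, the settings $z$ and $z'$ agree on $\mathrm{Ex}(V)$, and they have the same row $e$ for some $e\in\{0,1\}$, then $E(z)=E(z')$.

Indeed, when row $e$ occurs at $z'$, the variable $V$ receives that fixed assignment and returns its value from row $e$. So row $e$ occurs at $z$. The two events have equal probability, and therefore coincide.

Call $z$ *idle* if all commands are 0, and either the mute bit is 1 or the flag of $P_\ell$ is 0. Fix an idle $z$ and a chosen chain to $Q$. Let $z^i$ be $z$ with the first $i$ commands of this chain set to full.

At $z^i$, only $Z_0,\dots,Z_i$ depend on $s$. None of $Z_0,\dots,Z_{i-1}$ is an internal ancestor of $Z_i$. For $Z_0$ this follows from the temporal order, and for the others from tightness. So $Z_i$ holds $z^i$.

Consider $z^{i-1}$ with its $i$th command changed to half. This setting shares row 0 with $z^{i-1}$ and agrees with it on $\mathrm{Ex}(Z_{i-1})$. It also shares row 1 with $z^i$ and agrees with it on $\mathrm{Ex}(Z_i)$. Two applications of the rule give $E(z^{i-1})=E(z^i)$. Hence
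$$E(z)=E(z^k).\tag{5}$$

If another idle setting $w$ differs from $z$ only at $Q$, then $w^k$ and $z^k$ have the same rows and agree on $\mathrm{Ex}(Z_k)$. By the rule and (5), $E(w)=E(z)$.

**Conclusion.** Outside $D$, the vector $\bar R(x)$ is deterministic in $M$, and hence in $M'$. So under $f$ every control is 0, apart from the guess. Since $A$ has a chain, both guesses give the same event $E(0)$. Thus $b=1$ exactly on $E(0)$.

Starting from the setting 0, set the mute bit to 1, and then set the flags of $P_1,\dots,P_\ell$ to 1 in turn. All these settings are idle, and each changed control has a chain. The resulting setting $z$ therefore satisfies $E(z)=E(0)$.

Form $z^k$ using the final chain, and obtain $z'$ from it by resetting the mute bit to 0. This leaves row 0 unchanged, and $Q^\circ\notin\mathrm{Ex}(Z_k)$. By the rule and (5), $E(z')=E(0)$.

In row 0 at $z'$, all observed parents of $X$ have their natural values, which are constants. Its external parents carry no command. The only active test that can involve its internal ancestors is the appended test at $W$, whose bit is 0 in row 0.

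The report of $X$ in this row is 0. So outside $E(0)$, the natural report of $X$ is 0. Since that report is 1 with probability $1/2$, it is the indicator of $E(0)$. It therefore equals $b$, and $f$ has value 1 in $M'$.

**Passing to trial data.** Apply Lemma 2 with $d$ the family of laws of the vectors $\bar R(x)$. We obtain a model with strictly positive trial data, such that the bounds $1-\varepsilon$ and $1/2+\varepsilon$ hold in every model with its value of $d$.

It remains to show that positive trial data determine $d$. Responses in distinct districts are independent. So, as in Tian & Pearl (2002), for each district $D'$ and trajectory $(r,x)$,
$$\Pr(\bar R_{D'}(x)=r_{D'})=\prod_{V_i\in D'}\Pr{}_{\mathrm{trial}}(r_i\mid r_{<i},x_{<i}).\tag{6}$$
Every combination of $r_{D'}$ with values for the external parents of $D'$ occurs in some trajectory. Thus (6) determines the law of each $\bar R_{D'}(x)$, and independence determines the law of $\bar R(x)$. □

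### Proof of Corollary 1

By Theorem 1(a), there is $M^*\in\mathcal M$ in which every cross-world policy is emulated. Let $g$ emulate $f$ there. By (1), $g$ induces the same trajectory law in all models of $\mathcal M$. This proves part 1.

It also shows that the worst-case value of $f$ is at most the value of $g$. The reverse inequality in part 2 holds because deployable policies are cross-world policies. For trial data, use Theorem 2(a). □

### Proof of Corollary 2

Necessity follows from parts (a) of the two theorems.

For sufficiency, take the positive models from parts (b). Restricted to trajectories with $r=x$, the right side of (6) is determined by observational data. If no treatment has a child in its own district, these trajectories already contain every combination of $r_{D'}$ with values for the external parents of $D'$. Observational data then determine the laws of all $\bar R(x)$, and hence the trial data.

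If no variable has a child in its own district, then $\bar R=R$. In that case observational data determine the single-world data as well. □
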